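\documentclass[reprint,amsmath,amssymb,prx]{revtex4-2}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{A Cube-Root Law for Working Memory in Noisy Networks with Decaying Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A plastic network of $N$ neurons has up to $N^2$ synaptic variables, but these matter only through their effect on neuronal activity. We determine how much information they can return to that activity. Let each neuron receive white noise of strength $\sigma$ and plastic couplings of total strength at most $k$. Let the synapses follow local, Lipschitz rules with linear decay on timescales at most $p$, under a common gate. For every wiring, every set of fixed couplings, and every storage and probing strategy, we prove that the synapses return at most $2.2\,\Lambda^{1/3}$ bits per neuron, where $\Lambda=k^2p/\sigma^2$. The number of synapses does not enter. For $16\le\Lambda^{1/3}\le N$, the Hebbian network of Clark and Abbott attains this bound up to an absolute constant, given strong inputs and an ideal observer of the neurons. Gating $L$ disjoint sets of synapses independently multiplies the capacity by order $L^{1/3}$, up to a ceiling of order $\Lambda^{1/2}$, as long as these values stay below $N$. Finally, for large $p$ and $N\ge p^{C}$, we construct fixed couplings, polynomially large in $p$, with which the Hebbian network keeps order $N\Lambda^{1/3}$ bits for a time exponential in $N$. It does so with no input and with plasticity never halted.
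\end{abstract}

\maketitle

\section{Introduction}

A neural circuit can remember a stimulus for several seconds while showing little sign of it in its firing \cite{stokes}. Synaptic theories of working memory explain this by placing the memory in short-lived changes of the couplings \cite{mongillo,lansner}. Since synapses far outnumber neurons, such a memory might be expected to be enormous. However, a synapse can be read only through the noisy neuron that it contacts, and it must be read before it decays. We ask how much memory survives these two constraints.

Clark and Abbott \cite{ca} introduced a setting in which this question is precise: a recurrent network whose $N^2$ Hebbian couplings evolve together with its $N$ neurons. They found that halting plasticity can store the current activity pattern, and they noted that this holds only one item. As remedies they proposed several independently gated plastic matrices, possibly on disjoint sets of synapses or with a hierarchy of timescales. Later studies of this and related models found stored oscillations \cite{wakhloo,fournier} and modified associative retrieval \cite{hara}. Item capacities have been calculated for particular circuits with presynaptic plasticity and prewired assemblies \cite{mi,zhong}. Each of these results concerns one mechanism. The same question arises for fast weights in machine learning \cite{ba,schlag}.

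General limits are known in two neighboring problems. One is memory held in the activity of noisy nonplastic networks \cite{ganguli,burak}. The other is long-term memory in bounded synapses, where new memories overwrite old ones and the time needed to read the synapses is not counted \cite{amit,lahiri,benna}. To our knowledge, there is no corresponding limit for decaying synapses read through noisy neurons.

The difficulty is that reading and writing are coupled. Activity changes the synapses that it probes, and earlier responses can guide later probes. Here, we bound all such strategies at once for a broad class of local rules. The result is a cube-root law in a single dimensionless parameter. We then show that the plain Hebbian rule attains the law, both when the network is probed from outside and, with designed couplings, when it runs autonomously.

\section{Model}
\label{sec:model}

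We add noise to the network of Ref.~\cite{ca}. With $\phi_i=\tanh x_i$ and independent Brownian motions $B_i$,
\begin{equation}
(1+\partial_t)x_i=\sum_jJ_{ij}\phi_j+h_i+I_i+\sigma\dot B_i .
\label{eq:x}
\end{equation}
The fixed couplings $\bm J$ are arbitrary, $I_i$ is an external input, and $h_i$ is the input through plastic synapses. In the \textit{Hebbian network},
\begin{equation}
h_i=\sum_jA_{ij}\phi_j,\qquad (1+p\partial_t)A_{ij}=\frac kN\phi_i\phi_j .
\label{eq:hebb}
\end{equation}
We take $k,p,\sigma>0$. Noise is needed to pose the question, since a noiseless real variable holds unlimited information.

The upper bound applies to a larger family. Take any finite set of plastic synapses $\alpha$, running from $j(\alpha)$ to $i(\alpha)$, with parallel synapses allowed. Divide them into $L$ classes, with a gate $\gamma_\ell(t)\in[0,1]$ for each class. Let
\begin{subequations}
\label{eq:general}
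\begin{align}
h_i&=\sum_{\alpha:\,i(\alpha)=i}k_\alpha a_\alpha\phi_{j(\alpha)},\\
p_\alpha\dot a_\alpha&=\gamma_{\ell(\alpha)}\left[-a_\alpha+F_\alpha(\phi_{i(\alpha)},\phi_{j(\alpha)})\right].
\end{align}
\end{subequations}
We assume that $F_\alpha(0,0)=0$, that $F_\alpha$ is $1$-Lipschitz in each argument on $[-1,1]^2$, and that
\begin{equation}
0<p_\alpha\le p,\qquad \sum_{\alpha:\,i(\alpha)=i}|k_\alpha|\le k\quad\text{for all }i.
\label{eq:budget}
\end{equation}
Rules, signs, and timescales may vary between synapses. Equation~(\ref{eq:hebb}) is the case $k_\alpha=k/N$, $p_\alpha=p$, and $F_\alpha(u,v)=uv$, with the gates open.

An experiment has two stages. During \textit{storage}, the synapses start from $\bm a=0$ at some finite time before $t=0$. The activity and gates then follow any measurable paths, which may depend on a random message $m$ from a finite set. This includes delays, rehearsal, halting of plasticity, and resetting of the neurons.

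During \textit{recall}, $t\ge0$, the gates equal one and the noise is independent of the past. The input $\bm I(t)$ may be any function of $t$ and of the path $\bm x_{[0,t]}$, with no other access to $m$. To ensure unique solutions, we take it to be Lipschitz in the path and bounded at the zero path, uniformly on bounded time intervals.

We measure synaptic memory by the \textit{silent information}
\begin{equation}
\mathcal S=\MI\left(m;\bm x_{[0,\infty)}\mid\bm x(0)\right),
\end{equation}
where $\MI$ is mutual information. This is the information that later appears in the neurons beyond what they hold at $t=0$. It vanishes in a nonplastic network. If $\bm x(0)=0$ and a uniform $b$-bit message can be recalled with error probability $P_{\rm err}$, Fano's inequality gives $(1-P_{\rm err})b\le\mathcal S+1$. We state results in bits and carry out proofs in nats.

\section{Capacity regimes}

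Define
\begin{equation}
\Lambda=\frac{k^2p}{\sigma^2},\qquad X=\min\left\{(L\Lambda)^{1/3},\,\Lambda^{1/2}\right\}.
\end{equation}
For a single gate and $\Lambda\ge1$, we have $X=\Lambda^{1/3}$. The exponent has a simple interpretation. If $M$ patterns share the synapses, each produces a current of order $k/M$ and can be probed for a time of order $p/M$. Its signal-to-noise ratio is then of order $\Lambda/M^3$. The first theorem says that no strategy improves on this scaling.

\begin{theorem}
\label{thm:upper}
For every network satisfying Eqs.~(\ref{eq:x}), (\ref{eq:general}), and (\ref{eq:budget}), and every experiment of Sec.~\ref{sec:model},
\[
\mathcal S\le2.2\,NX\ \text{bits}.
\]
\end{theorem}

The bound has the right order for every $\bm J$, including the random matrices of Ref.~\cite{ca} at any gain.

\begin{theorem}
\label{thm:lower}
Consider the Hebbian network with any $\bm J$ and any $L\ge1$, and suppose $16\le X\le N$. There are a division of the synapses into at most $L$ classes and an experiment, with $\bm x(0)=0$ and a sufficiently strong predetermined recall input, such that
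\[
\mathcal S\ge NX/200\ \text{bits}.
\]
\end{theorem}

With one gate and fixed $k/\sigma$, reading order $N^2$ bits therefore requires $p$ of order $N^3$. Theorem~\ref{thm:lower} relies on an outside observer of $\bm x$, and on halting plasticity if the delay is long. The next theorem needs neither, at the price of choosing $\bm J$.

\begin{theorem}
\label{thm:refresh}
There are absolute constants $c,C>0$ with the following property. Fix $k,\sigma>0$, and let $p\ge p_0(k,\sigma)$ and $N\ge p^C$. There are couplings with $\max_i\sum_j|J_{ij}|\le p^C$ and at least $2^{cN\Lambda^{1/3}}$ initial states of the Hebbian network that can be told apart for exponentially long times, with $\bm I=0$ and plasticity always on.

Precisely, the states share the same $\bm x(0)$, and each $\bm A(0)$ can be produced by a storage stage. From each state, with probability at least $1-e^{-cN}$, a fixed decoder identifies the state from $\bm\phi_{[t,t+4p]}$ for every $0\le t\le e^{cN}$.

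If a periodic input independent of the message is allowed, with its phase known to the decoder, the condition $N\ge p^C$ can be weakened to $N\ge C\Lambda^{1/3}$.
\end{theorem}

The last statement gives order $N^2$ self-maintained bits when $\Lambda$ is a small multiple of $N^3$. In the autonomous case, the neuronal state at any one time $t\ge1$ carries only $O(N\log p)$ bits (Appendix~\ref{app:state}). Together with Theorem~\ref{thm:upper}, this shows that $N\Lambda^{1/3}$ is the optimal order for couplings of polynomial size. Appendix~\ref{app:ext} extends the upper bound to spiking neurons, weight-dependent rules, and halted recall.

\section{Upper bound}
\label{sec:upper}

We give an observer a noisy copy of the synaptic state and let it learn the rest from the activity. We then add the information gained in the two steps. Combining a coarse description with a gradient learner is an idea from online regression \cite{gaillard}. The special feature here is that the reachable synaptic states form a narrow set, because only $N$ signals drive them.

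\subsection{Width of the reachable set}

Discard synapses with $k_\alpha=0$ and set
\begin{equation}
b_\alpha=\sqrt{\frac{|k_\alpha|p_\alpha}{kp}}\;a_\alpha(0).
\end{equation}
Let $\mathcal K$ be the set of vectors $\bm b$ that storage can produce. Since $|a_\alpha|\le2$, we have $|\bm b|^2\le4N$. The Gaussian width of $\mathcal K$ is $w=\E\sup_{\bm b\in\mathcal K}\bm n\cdot\bm b$, where $\bm n$ is a standard Gaussian vector. We claim that
\begin{equation}
w^2\le\frac{32}{\pi e}LN^2 .
\label{eq:width}
\end{equation}

For class $\ell$, measure time backward from zero at rate $\gamma_\ell$ and call the result $s$. Set $\bm\phi=0$ before storage begins. Writing $F_\alpha(\bm\phi)$ for $F_\alpha(\phi_{i(\alpha)},\phi_{j(\alpha)})$, we have
\begin{equation}
b_\alpha=\sqrt{\frac{|k_\alpha|}{k}}\int_0^\infty ds\,\frac{e^{-s/p_\alpha}}{\sqrt{pp_\alpha}}\,F_\alpha(\bm\phi(s)).
\label{eq:b}
\end{equation}
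The kernel is at most $K(s)=\sup_{q\le p}e^{-s/q}/\sqrt{pq}$. This equals $(2eps)^{-1/2}$ for $s\le p/2$ and $e^{-s/p}/p$ otherwise, so $\int_0^\infty K=2/\sqrt e$.

For fixed $s$ and $\ell$, consider the Gaussian process
\[
\Gamma(\bm\phi)=\sum_{\alpha\in\ell}n_\alpha\sqrt{\frac{|k_\alpha|}{k}}\,\frac{e^{-s/p_\alpha}}{\sqrt{pp_\alpha}}\,F_\alpha(\bm\phi)
\]
on $[-1,1]^N$. The Lipschitz condition gives
\[
\E[\Gamma(\bm\phi)-\Gamma(\bm\phi')]^2\le K(s)^2\sum_jc_{j\ell}(\phi_j-\phi_j')^2,
\]
where each synapse of class $\ell$ contributes $2|k_\alpha|/k$ to $c_{j\ell}$ at each of its two ends. By Eq.~(\ref{eq:budget}), $\sum_{j,\ell}c_{j\ell}\le4N$.

The Sudakov--Fernique inequality states that, of two centered Gaussian processes, the one with smaller mean-square increments has the smaller expected supremum \cite{vershynin}. We compare $\Gamma$ with $K(s)\sum_j\sqrt{c_{j\ell}}\,n_j'\phi_j$, where the $n_j'$ are independent standard Gaussians. This gives
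\[
\E\sup\Gamma\le K(s)\sqrt{2/\pi}\sum_j\sqrt{c_{j\ell}} .
\]
Now move the supremum defining $w$ inside the sum over classes and the integral in Eq.~(\ref{eq:b}). Since $\sum_{j,\ell}\sqrt{c_{j\ell}}\le2N\sqrt L$, Eq.~(\ref{eq:width}) follows.

\subsection{A noisy copy of the synapses}

For $u\ge0$, let $\bm Z=u\bm b+\bm n$, with $\bm n$ independent of everything else. Put $\hat{\bm b}=\E[\bm b\mid\bm Z]$ and $\mathcal E(u)=\E|\bm b-\hat{\bm b}|^2$. Differentiating Bayes' formula gives $\partial\hat{\bm b}/\partial\bm Z=u\operatorname{Cov}(\bm b\mid\bm Z)$. Gaussian integration by parts then yields
\begin{equation}
u\,\mathcal E(u)=\E\,\bm n\cdot\hat{\bm b}\le w,
\label{eq:mmse}
\end{equation}
because $\hat{\bm b}$ is an average of points of $\mathcal K$. A related use of Gaussian width appears in Ref.~\cite{eldan}.

For the Gaussian channel, $d\MI(\bm b;\bm Z)/du=u\,\mathcal E(u)$ \cite{guo}. Moreover, $\bm Z$ depends on $(m,\bm x(0))$ only through $\bm b$. Hence
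\begin{equation}
\MI(m;\bm Z\mid\bm x(0))\le\MI(\bm b;\bm Z)\le uw .
\label{eq:side}
\end{equation}

\subsection{Tracking the synapses during recall}

The observer starts from $\hat a_\alpha(0)=\E[a_\alpha(0)\mid\bm Z]$. Let $\hat h_i$ be $h_i$ with $\hat{\bm a}$ in place of $\bm a$, and put $r_i=h_i-\hat h_i$. The observer's prediction error, started at zero, is
\begin{align}
dY_i&=dx_i-\Big[-x_i+\sum_jJ_{ij}\phi_j+\hat h_i+I_i\Big]dt\nonumber\\
&=r_i\,dt+\sigma\,dB_i .
\label{eq:Y}
\end{align}
It simulates the plasticity rule and adds a least-mean-squares correction,
\begin{equation}
d\hat a_\alpha=\frac{F_\alpha(\bm\phi)-\hat a_\alpha}{p_\alpha}\,dt+\eta_\alpha\sgn(k_\alpha)\,\phi_{j(\alpha)}\,dY_{i(\alpha)} .
\label{eq:obs}
\end{equation}
The learning rates are $\eta_\alpha(t)=(\eta/p_\alpha)e^{-2t/p_\alpha}$, where $\eta>0$.

Given $\bm x(0)$ and $\bm Z$, the path of $\bm Y$ determines that of $(\bm x,\hat{\bm a})$ through Eqs.~(\ref{eq:Y}) and (\ref{eq:obs}). Indeed, these are stochastic differential equations driven by $\bm Y$ with locally Lipschitz coefficients. We also use a standard consequence of Girsanov's theorem: a process $\sigma\bm B+\int\bm r\,dt$ with adapted drift has relative entropy at most $\E\int|\bm r|^2dt/2\sigma^2$ with respect to $\sigma\bm B$ \cite{lehec}. Mutual information is at most the mean relative entropy to any reference law that does not depend on the message. Conditioning on $(m,\bm x(0),\bm Z)$ and letting the observation time grow, we obtain
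\begin{equation}
\MI(m;\bm x_{[0,\infty)}\mid\bm x(0),\bm Z)\le\frac1{2\sigma^2}\E\int_0^\infty|\bm r|^2dt .
\label{eq:girsanov}
\end{equation}

We bound the integral with a weighted version of the usual potential for gradient learners \cite{clw},
\[
V=\sum_\alpha\frac{|k_\alpha|}{\eta_\alpha}(a_\alpha-\hat a_\alpha)^2,\qquad \E V(0)=\frac{kp\,\mathcal E}{\eta}.
\]
In It\^o's formula, the decay of the errors cancels the decay of the learning rates. What remains is
\begin{equation}
dV=\Big[-2|\bm r|^2+\sigma^2\sum_\alpha|k_\alpha|\eta_\alpha\phi_{j(\alpha)}^2\Big]dt-2\sigma\,\bm r\cdot d\bm B .
\label{eq:V}
\end{equation}
We have $V\ge0$ and $\int_0^\infty\eta_\alpha\,dt=\eta/2$. Localizing the martingale and taking expectations gives
\[
2\,\E\int_0^\infty|\bm r|^2dt\le\frac{kp\,\mathcal E}{\eta}+\frac{\sigma^2\eta kN}{2}.
\]
Optimizing over $\eta$ yields
\begin{equation}
\MI(m;\bm x_{[0,\infty)}\mid\bm x(0),\bm Z)\le\sqrt{\Lambda N\mathcal E/8}\,.
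\label{eq:track}
\end{equation}
Neither $\bm J$ nor the probing strategy appears in this estimate.

\subsection{Balancing the two costs}

The chain rule and Eqs.~(\ref{eq:mmse}), (\ref{eq:side}), and (\ref{eq:track}) give
\[
\mathcal S\le uw+\sqrt{\frac{\Lambda Nw}{8u}}
\]
for all $u>0$. The infimum is $3(\Lambda Nw^2/32)^{1/3}$. By Eq.~(\ref{eq:width}),
\begin{equation}
\mathcal S\le3N\left(\frac{L\Lambda}{\pi e}\right)^{1/3}\text{ nats},
\end{equation}
which is less than $2.12\,N(L\Lambda)^{1/3}$ bits. Taking $u=0$ instead, we have $\mathcal E\le4N$. Then $\mathcal S\le N\sqrt{\Lambda/2}$ nats, which is less than $1.03\,N\Lambda^{1/2}$ bits. This proves Theorem~\ref{thm:upper}.

\section{Storage and probing}

To prove Theorem~\ref{thm:lower}, let $M$ be the power of two in $(X/32,X/16]$. Let $L'$ be the largest power of two not exceeding $\min(L,M)$, and put $Q=M/L'$. Either $L'=M$ or $L'>L/2$. In both cases,
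\begin{equation}
L'\Lambda\ge256M^3 .
\label{eq:snr}
\end{equation}

Choose a power of two $n_a\in(N/4,N/2]$. Call $n_a$ of the neurons address neurons and the others data neurons. Divide the address neurons into $L'$ equal groups. Class $\ell$ consists of the synapses leaving group $\ell$, and synapses leaving data neurons are added to class 1. On each group, choose $Q$ orthogonal sign patterns $\bm\xi^\nu$ from a Hadamard matrix.

The message consists of independent uniform signs $s_i^{\ell\nu}$, one for each data neuron $i$ and pair $(\ell,\nu)$. Open the gates one at a time, each for a duration $p\ln2$. While gate $\ell$ is open, present the $Q$ pairs $(\bm\xi^\nu,\bm s^{\ell\nu})$ in turn. Time them so that each has weight $1/2Q$ in the exponential average. Then reset $\bm x$ to zero. For a data neuron $i$ and a neuron $j$ in group $\ell$,
\[
A_{ij}(0)=\frac{k}{2QN}\sum_\nu s_i^{\ell\nu}\xi_j^\nu .
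\]

During recall, $\bm A(t)-e^{-t/p}\bm A(0)$ is a known function of the observed activity. An observer can therefore compute
\[
dY_i=e^{-t/p}[\bm A(0)\bm\phi]_i\,dt+\sigma\,dB_i .
\]
Choose $M$ consecutive intervals, indexed by $(\ell',\nu)$, each with $\int e^{-2t/p}dt=p/4M$. Let $\bm H$ be a Hadamard matrix of order $L'$. In interval $(\ell',\nu)$, hold each group $\ell$ at $H_{\ell'\ell}\bm\xi^\nu$. Hold the data neurons at $+1$ for half of the weight of the interval and at $-1$ for the other half, so that their contribution cancels. Over this interval,
\[
\int e^{-t/p}dY_i=\frac p{4M}\frac{kn_a}{2MN}\sum_\ell H_{\ell'\ell}s_i^{\ell\nu}+\text{noise}.
\]
The noise terms are independent Gaussians of variance $\sigma^2p/4M$.

Applying the orthogonal matrix $\bm H^T/\sqrt{L'}$ separates the bits. Each has signal-to-noise ratio at least $L'\Lambda/256M^3$, which is at least one by Eq.~(\ref{eq:snr}). Taking signs gives independent errors of probability below $0.159$, and hence more than $0.36$ bits per sign. There are at least $NX/64$ signs, so the total exceeds $NX/180$ bits.

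Finite inputs suffice. Let $\bm d(t)$ be a smooth approximation in $L^1$ to the desired activity, with $\bm d(0)=0$, and set $\bm I=\lambda(1+\partial_t)\bm d$. Then $\bm x-\lambda\bm d$ is pathwise bounded on the finite recall interval, uniformly in $\lambda$. As $\lambda\to\infty$ and the approximation improves, the statistics above converge in probability. The joint law of the message and the decoded signs lives on a finite set, so its mutual information converges too. This proves Theorem~\ref{thm:lower}.

\section{Self-refreshing memory}

We now prove Theorem~\ref{thm:refresh}. The network visits its items in turn. It reads each item by slow integration, corrects errors, and writes the item back. Cyclic reactivation is a classical proposal for working memory \cite{lisman,mongillo}. Repeated local decoding of a noisy memory goes back to Taylor \cite{taylor}, and expander codes \cite{ss} have been used in nonplastic attractor networks \cite{chaudhuri}. Our main problem is interference. The neurons that do this work are themselves coupled by plastic synapses, whose total effect could overwhelm a signal of size $k/M$. We solve it by holding these neurons at the current address pattern except during very brief intervals.

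Throughout, $k$ and $\sigma$ are fixed, $p\to\infty$, and estimates are uniform in $N$. \textit{Negligible} means smaller than every power of $p$. We first use an external drive and remove it in Sec.~\ref{sec:clock}. Set
\[
\epsilon=p^{-2},\qquad\delta=p^{-6},\qquad G=p^7 .
\]

\subsection{Architecture}
\label{sec:arch}

Appendix~\ref{app:code} provides absolute constants $D,\rho>0$ and, for every large $n$, a code and a map $\bm f:\{\pm1\}^n\to\{\pm1\}^n$ with the following properties. The code has at least $2^{n/2}$ words. Each $f_i$ depends on a set $\mathcal N_i\ni i$ of at most $D$ bits, and each bit lies in at most $D$ such sets. Applied to a codeword with at most $\rho n$ errors, $\bm f$ leaves at most a quarter as many errors.

Put $q=\rho/8D$. Let $M$ be the power of two in $(c_0\Lambda^{1/3}/2,c_0\Lambda^{1/3}]$, where $c_0$ is a small absolute constant chosen below. A message is a list of codewords $\bm s^1,\dots,\bm s^M$. A cycle has length $3p$ and consists of $M$ slots of length $\tau=3p/M$. Thus $M\asymp p^{1/3}$ and $\tau\asymp p^{2/3}$.

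The drive changes sign from one cycle to the next. The equations are invariant under $(\bm x,\bm I,\bm B)\to-(\bm x,\bm I,\bm B)$ with $\bm A$ unchanged. We therefore reverse these signs in odd cycles without further comment.

Reserve at most $N/p$ neurons for a clock. Of the others, $n$ are \textit{sensors} and $n_h\ge N/2$ are \textit{helpers}. Choose $n\in[N/2^{D+4},N/2^{D+3}]$ so that $M$ divides $n_h$. The message then has at least $nM/2$ bits, which is of order $N\Lambda^{1/3}$. Fix orthogonal sign patterns $\bm\xi^1,\dots,\bm\xi^M$ on the helpers, extended by zero elsewhere.

\textit{Lane} $i$ contains a sensor, with pre-activation $v_i$, and several helpers. These are an integrator, a latch, and one detector for each $\bm s\in\{\pm1\}^{\mathcal N_i}$ with $f_i(\bm s)=1$. The remaining helpers only display the address.

Consider slot $\mu$, with time measured from its start. Each helper $j$ has prescribed short intervals called \textit{strobes}. Define $\psi_j=(\phi_j+1)/2$ during its strobes and $\psi_j=(\phi_j-\xi_j^\mu)/2$ otherwise. We assign it a threshold $\theta_j(t)$ and an input $\Psi_j$, which is linear in $\bm\phi$ up to a known function of time. Its row of $\bm J$ and its drive are defined by
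\begin{equation}
\sum_lJ_{jl}\phi_l+I_j=G\,(\Psi_j-\theta_j-\dot\theta_j).
\label{eq:helper}
\end{equation}
Outside strobes, $\theta_j=-p^{14}\xi_j^\mu$. In the first and last $p^{-15}$ time units of a strobe, linear ramps join this value to the one given below. Put $T=\lfloor\tau/8\rfloor$.

\begin{enumerate}
\item The integrator has $\Psi=G\tanh v_i+W\psi^{\rm int}_i+\beta(t)$, where $W=2(e-1)p^5/(e^{\delta\epsilon}-1)$. It has strobes of length $\delta\epsilon$ starting at $T,\dots,2T-1$. At time $s$ into such a strobe,
\[
\theta=e^{-s}p^5(1-2r),\qquad r=\frac{e^s-1}{e^{\delta\epsilon}-1}.
\]
The bias $\beta$ is constant on the second half of each of these $T$ unit intervals and zero elsewhere, with $\int_0^1e^s\beta\,ds=-(e-1)p^5$. A final strobe, of length $\delta$ and threshold zero, starts at $2T$.

\item The detector for $\bm s$ has $\Psi=\delta^{-1}\sum_{l\in\mathcal N_i}s_l\psi_l^{\rm int}$. It has one strobe of length $\delta$ at $2T+1$. Its threshold is $(n_+-\frac12)/e$, where $n_+$ counts the positive entries of $\bm s$.

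\item The latch has $\Psi=\delta^{-1}(\psi_i^{\rm lat}+\sum\psi^{\rm det})$, with the sum over the detectors of its lane. It has strobes of length $\delta$ and threshold $1/2e$ at all integers in $[2T+2,\tau-1]$.
\end{enumerate}

The other helpers have $\Psi=0$ and no strobes. The fixed couplings and drive of a sensor supply the input
\begin{equation}
-G\tanh v_i+\frac{10G}{\delta}\left(2\psi_i^{\rm lat}-\chi(t)\right),
\label{eq:sensor}
\end{equation}
where $\chi$ is the indicator of the latch strobes. The row sums of $\bm J$ and the total variation of each drive over two cycles are at most $p^{C_1}$, for an absolute constant $C_1$.

Sensors and helpers start at $x_j=0$. We let $\bm A(0)$ be the result of one ideal cycle begun at $\bm A=0$. In slot $\mu$ of that cycle, the helpers show $\bm\xi^\mu$ and the clock neurons show zero. The sensors show zero before time $2T+3$ and $\bm s^\mu$ afterward.

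To prepare for the clock, we allow three imperfections. Slots may begin at stopping times. They may last $\tau+O(\epsilon)$. Each drive may have an error, bounded by a fixed power of $p$, whose absolute integral over a slot is at most $\epsilon$.

\subsection{Noise and interference}

Let $dz_j=-z_jdt+\sigma dB_j$, with $z_j(0)=0$. Assign each slot to a window $[l\tau,(l+3)\tau]$ that contains it. Call neuron $j$ \textit{quiet} if, throughout that window, $|z_j|\le p^4$ and $\sigma B_j$ is within $\epsilon$ of a $p^4$-Lipschitz function.

Linear interpolation on a grid of spacing $\delta$ provides such a function unless $\sigma B_j$ oscillates by more than $\epsilon$ on a grid interval. Gaussian tail bounds show that a neuron fails to be quiet with probability at most $p^{O(1)}e^{-p^2/8\sigma^2}\le e^{-2p}$. These events are independent across neurons. In a given window, at most $N/p$ neurons therefore fail, except with probability $2^Ne^{-2N}\le e^{-N}$. We work on the event that this holds in all the windows needed.

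For a helper, let $(1+\partial_t)y_j=\Psi_j$, with $y_j=0$ at the start of the slot. By Eq.~(\ref{eq:helper}),
\begin{equation}
x_j=G(y_j-\theta_j)+\zeta_j .
\label{eq:zeta}
\end{equation}
Here $\zeta_j$ is the filtered sum of the noise, the drive error, and the plastic input, for which $|h_j|\le k$. For a quiet helper, the initial value of $\zeta_j$ is polynomial in $p$, so $|\zeta_j|\le2p^4$ after time $\ln^2p$. Also $|y_j|\le p^{14}/2$, whatever the other neurons do. From then on, $\psi_j$ is negligible outside strobes.

Next suppose that the sensor and latch of a lane are quiet. On $[\ln^2p,2T+2]$,
\[
dv=(-v-G\tanh v)\,dt+dD_1+dD_2,
\]
where $D_1$ is $2p^4$-Lipschitz and $|D_2|\le2\epsilon$. Put $\tilde v=v-D_2$. Since $G\tanh\epsilon>3p^4$, we have $d|\tilde v|/dt\le-|\tilde v|$ whenever $|\tilde v|\ge3\epsilon$. Hence
\begin{equation}
|v|\le5\epsilon\quad\text{on }[2\ln^2p,\,2T+2].
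\label{eq:clamp}
\end{equation}

Call a time \textit{regular} if it lies outside all strobes, the first $2\ln^2p$ units of a slot, and the last two units. The other times form a fraction $O(\tau^{-1}\ln^2p+\delta)=o(1/M)$ of every slot. At a regular time in slot $\nu$,
\[
N^{-1}\bm\xi^\mu\cdot\bm\phi=(n_h/N)\,\mathbf 1_{\mu=\nu}+O(1/p).
\]
At a regular time in the interval $[T,2T]$ of slot $\mu$, Eq.~(\ref{eq:clamp}) also gives $\|\bm\phi-\bm\xi^\mu\|_1=O(N/p)$. Since $|A_{ij}|\le k/N$, it follows that $h_i=(\bm A\bm\xi^\mu)_i+O(1/p)$.

Now integrate Eq.~(\ref{eq:hebb}). At these times, the sensor of a quiet lane receives
\begin{align}
h_i&=S_i+o(1/M),\label{eq:h}\\
S_i&=\frac{kn_h}{Np}\int e^{t'/p}\tanh v_i(t')\,dt' .\nonumber
\end{align}
The integral runs over earlier visits to slot $\mu$, so that $t'<0$. We used Eq.~(\ref{eq:clamp}) to discard the present visit. We also used $|S_i|=O(1/M)$ and $\tau/p\to0$ to discard the decay during the slot. The value of $S_i$ is determined when the slot begins.

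Say that a lane \textit{writes} $s\in\{\pm1\}$ in a visit if Eq.~(\ref{eq:clamp}) holds and $s\tanh v\ge0.9$ on $[2T+3,\tau-1]$. Suppose lane $i$ wrote $s$ in the last visit to this slot. Whatever it did in older visits,
\begin{equation}
sS_i\ge\frac{k\tau e^{-3}}{2p}\left[0.9\cdot\frac34-\frac{1}{e^3-1}-o(1)\right]\ge\frac{k}{30M}.
\label{eq:signal}
\end{equation}

\subsection{Reading}

In a quiet lane, put $U=y^{\rm int}+v$. The terms $\pm G\tanh v$ cancel. Until time $2T+2$,
\begin{equation}
dU=(-U+W\psi^{\rm int}+\beta+h_i)\,dt+\sigma\,dB_i,
\label{eq:U}
\end{equation}
apart from the drive error and a latch term that is negligible after $\ln^2p$. Here $h_i$ and $B_i$ belong to the sensor. We show that the short strobes cancel the leak in this equation.

Consider the strobe starting at an integer $l\in[T,2T-1]$, and assume $|U(l)|\le p^5/2$. Define
\[
\Pi(r)=W\int_0^se^{s'}\psi\,ds'=2(e-1)p^5\int_0^r\psi\,dr' .
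\]
Each ramp contributes $O(\epsilon)$ to $\Pi$. Between the ramps, Eqs.~(\ref{eq:zeta}), (\ref{eq:clamp}), and (\ref{eq:U}) give
\[
e^sx^{\rm int}/G=U(l)+\Pi(r)-p^5(1-2r)+O(\epsilon).
\]
Let $r_*=(1-U(l)/p^5)/2$, and let $C_2$ be a large constant. For $r<r_*-C_2\epsilon/p^5$, the right side is below $-\epsilon$ as long as $\Pi$ exceeds its value after the first ramp by at most $\epsilon$. In that case $\psi$ is negligible, because $G\epsilon=p^5$. So $\Pi$ never leaves this range. For $r>r_*+C_2\epsilon/p^5$, the right side exceeds $\epsilon$ because $\Pi\ge0$, and $1-\psi$ is negligible. Therefore
\[
\Pi(1)=(e-1)\left[p^5+U(l)\right]+O(\epsilon).
\]
The bias removes the constant term. Integrating Eq.~(\ref{eq:U}) over the unit interval gives
\begin{equation}
U(l+1)=U(l)+\int_0^1e^{s-1}(h_i\,ds+\sigma\,dB_i)+O(\epsilon).
\label{eq:int}
\end{equation}
Both $U(T)$ and these increments are $O(p^4)$, and $T=o(p)$. The assumption on $U(l)$ thus holds by induction.

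Up to $O(1)$, the value $U(T)$ is the filtered sensor noise since the start of the slot. Summing Eq.~(\ref{eq:int}) and using Eq.~(\ref{eq:h}), we find
\begin{equation}
U(2T)=(1-e^{-1})TS_i+\Xi_i+o(\sqrt T).
\label{eq:read}
\end{equation}
We used $T/M=O(\sqrt T)$ to simplify the error. The variables $\Xi_i$ are integrals of a fixed kernel against the sensor noises during this slot, and we define them for all lanes. Conditional on the past, they are independent centered Gaussians with variance $[\frac12(1-e^{-2})+o(1)]\sigma^2T$.

Call lane $i$ \textit{unlucky} if
\[
|\Xi_i|>\frac{kT}{100M}\quad\text{or}\quad\left|(1-e^{-1})TS_i+\Xi_i\right|<q\sigma\sqrt T .
\]
We have $k\sqrt T/M\sigma\ge(3c_0^3)^{-1/2}$. We can therefore fix $c_0$ so that the first event has probability at most $q/2$. The Gaussian density bound gives probability at most $3q/2$ for the second. By Hoeffding's inequality, at most $3qn$ lanes are unlucky, except with probability $e^{-2q^2n}$.

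Call a lane \textit{good} if its neurons are quiet and it is not unlucky. At most $4qn$ lanes are not good. In a good lane, Eq.~(\ref{eq:read}) gives $|U(2T)|\ge1$. If that lane wrote $s$ in the previous visit, Eq.~(\ref{eq:signal}) also gives $\sgn U(2T)=s$.

\subsection{Correcting and rewriting}

Suppose that all lanes in $\mathcal N_i$ are good, and let $\hat s_l=\sgn U_l(2T)$. In each of the remaining strobes, $y$ starts a fixed distance from its threshold. The argument used for $\Pi$ shows that it stays on the same side. Thus $\psi$ is negligibly close to zero or one between the ramps.

At time $2T$, integrator $l$ turns on exactly when $\hat s_l=1$. The earlier, shorter strobes leave only $O(\epsilon)$ in a detector. At time $2T+1$, the detector for $\bm s$ therefore has
\[
y=e^{-1}\sum_{l\in\mathcal N_i:\,\hat s_l=1}s_l+o(1).
\]
The sum equals $n_+$ if $\bm s$ agrees with $\hat{\bm s}$, and it is at most $n_+-1$ otherwise. So one detector turns on if $f_i(\hat{\bm s})=1$, and none does otherwise.

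In the first case, the latch has $y\ge e^{-1}-o(1)$ at each of its strobes, by induction. In the second case it has $y=o(1)$. By Eq.~(\ref{eq:sensor}), each latch strobe changes $v_i$ by $[10+o(1)]Gf_i(\hat{\bm s})$. After a strobe, $f_i(\hat{\bm s})v_i\ge9G$. During the next time unit, this quantity stays above $9G/e-2G>G$. Hence lane $i$ writes $f_i(\hat{\bm s})$.

Suppose that at most $\rho n$ lanes failed to write their bit of $\bm s^\mu$ in the previous visit. Extend $\hat{\bm s}$ by setting $\hat s_l=s_l^\mu$ in lanes that are not good. Then $\hat{\bm s}$ has at most $\rho n$ errors. The number of lanes that fail in the present visit is at most
\[
\rho n/4+4Dqn\le\rho n .
\]
The ideal initial cycle starts the induction. In every visit, the signs of the sensors at the middle of the slot thus determine $\bm s^\mu$, by iteration of $\bm f$.

Each window and each slot fails with probability exponentially small in $N$, at an absolute rate. A union bound covers all times up to $e^{cN}+4p$, for a small absolute $c$. Every interval of length $4p$ contains a full visit to each slot. So far we have needed only $N\ge C\Lambda^{1/3}$, to choose $n$. This proves the driven part of Theorem~\ref{thm:refresh}.

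\subsection{Generating the drive}
\label{sec:clock}

We use a rank-two oscillator, of the kind studied in Ref.~\cite{mo}. Let $R=\lceil p^{C_1+5}\rceil$, $\Omega=\pi/3p$, and $\omega_a=\pi a/R$ for $0\le a<R$. The clock has $R$ populations of $n_c=\lfloor N/pR\rfloor$ neurons. For $N\ge p^C$, we have $n_c\ge N/2pR$. Let $\bar\phi_a$ be the mean activation of population $a$, and put
\[
\Phi=(1+\mathrm i\Omega)\frac{\mathrm i\pi}{2R}\sum_ae^{\mathrm i\omega_a}\bar\phi_a .
\]
A neuron in population $a$ receives the fixed input $4pR^2\operatorname{Im}(e^{-\mathrm i\omega_a}\Phi)$. It starts at $4pR^2\operatorname{Im}e^{-\mathrm i\omega_a}$. Define $\kappa=|\kappa|e^{\mathrm i\vartheta}$ by $(1+\partial_t)\kappa=\Phi$ and $\kappa(0)=1$. Then
\[
\left|x_j-4pR^2|\kappa|\sin(\vartheta-\omega_a)\right|\le|z_j|+k .
\]

In a given window, $|z_j|$ exceeds $pR$ with probability at most $e^{-4pR^2}$. The probability that this happens for more than $n_c/R$ neurons of some population is at most $R\,2^{n_c}e^{-4pRn_c}\le Re^{-N}$. We add these events to the union bound.

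Outside these events, and while $|\kappa|\ge1/2$,
\[
\bar\phi_a=\sgn\sin(\vartheta-\omega_a)+O(1/R)
\]
for all $a$ with $|\sin(\vartheta-\omega_a)|\ge1/R$. This excludes at most two populations. Since
\[
\frac{\mathrm i}{2}\int_0^\pi e^{\mathrm i\omega}\sgn\sin(\vartheta-\omega)\,d\omega=e^{\mathrm i\vartheta},
\]
we obtain $\Phi=(1+\mathrm i\Omega)e^{\mathrm i\vartheta}+O(1/R)$. It follows that $|\kappa|=1+O(1/R)$ throughout, and that $\dot\vartheta=\Omega+O(1/R)$.

Start a new slot whenever $\vartheta$ first reaches a multiple of $\pi/M$. Slots then last $\tau+O(p^2/R)$. Align the start of a slot with its nominal time. Over that slot, $\bar\phi_a$ differs in $L^1$ from $\sgn\sin(\Omega t-\omega_a)$ by $O(p^2/R)$.

Each desired drive changes sign after a time $3p$. Replace it by a step function with steps at the times $\omega_a/\Omega$, at an $L^1$ cost of $O(p^{C_1+1}/R)$. This step function equals $\sum_ac_{ja}\sgn\sin(\Omega t-\omega_a)$, where $c_{ja}$ is half of the corresponding jump. Indeed, the difference is constant and changes sign after $3p$. In particular, $\sum_a|c_{ja}|\le p^{C_1}$.

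Connect each neuron of population $a$ to neuron $j$ with strength $c_{ja}/n_c$. The resulting drive error per slot is $O(p^{C_1+2}/R)\le\epsilon$, as allowed in Sec.~\ref{sec:arch}. All row sums and initial pre-activations are bounded by a fixed power of $p$. The decoder finds the slot and the sign of the cycle from $\Phi$. This completes the proof of Theorem~\ref{thm:refresh}.

\section{Discussion}

For the rules considered here, the memory available in decaying synapses is set by the plastic input per neuron, the time available to read it, and the noise. Plasticity enlarges the phase space to $N^2$ dimensions, but at fixed $k$, $p$, and $\sigma$ the accessible information is only extensive. Within the range of Theorem~\ref{thm:lower}, no rule of the form (\ref{eq:general}) improves on the Hebbian rule by more than a constant factor. Purely presynaptic plasticity, with one variable per neuron, gives at most logarithmic growth in $\Lambda$ (Appendix~\ref{app:ext}). This quantifies the advantage of Hebbian plasticity that motivated Ref.~\cite{ca}.

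The results also distinguish the remedies proposed there for the one-item limit, at a fixed total budget $k$.
\begin{enumerate}
\item Independently gated all-to-all Hebbian matrices with a common $p$ give no gain. Their sum is again a weighted average of outer products, which a single matrix can store.
\item A hierarchy of timescales gives at most a constant factor over its slowest member, provided plasticity runs during recall.
\item Independently gated disjoint sets of synapses do help. The gain is of order $L^{1/3}$ until $L$ reaches $\Lambda^{1/2}$.
\end{enumerate}
Theorem~\ref{thm:refresh} shows further that many items can be kept with no gating at all.

The bound is small for plausible parameters. Suppose spiking neurons fire at $10$ Hz, synaptic changes last one second, and the plastic budget is $k=1$ in units of log firing rate. Appendix~\ref{app:ext} then allows about $7.5$ bits per neuron. This is a statement about a circuit, and we do not infer a behavioral span from it.

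Three questions remain open. We have determined the order of the capacity but not its constant. The autonomous network uses large, finely tuned couplings, and we do not know whether random or bounded couplings can sustain the same amount of memory. Finally, bistable synapses, which do not relax to a single rest state, lie outside our assumptions.

\appendix

\section{Variants of the model}
\label{app:ext}

\begin{enumerate}
\item \textit{Spiking neurons.} Let neuron $i$ emit a nonexplosive spike train $\mathsf N_i$ with intensity $\lambda_i=\exp(u_i+h_i)$, with no simultaneous spikes. Here $u_i$ and $\phi_i\in[-1,1]$ are locally bounded predictable functions of the observed spikes and of a neuronal state at time zero, on which we condition. Suppose $\E\lambda_i(t)\le\nu$ for all $i$ and $t\ge0$. Then Theorem~\ref{thm:upper} holds with $\Lambda=4k^2\nu p$.

The width argument is unchanged. In Eq.~(\ref{eq:obs}), use $dY_i=d\mathsf N_i-\hat\lambda_idt$, with $\hat\lambda_i=\exp(u_i+\hat h_i)=\lambda_ie^{-r_i}$. The compensated drift of $V$ is at most
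\[
-2\sum_ir_i(\lambda_i-\hat\lambda_i)+\sum_\alpha|k_\alpha|\eta_\alpha\lambda_{i(\alpha)} .
\]
Use the point process with intensities $\hat\lambda_i$ as the reference law. We stop it after finitely many spikes and then let their number grow. The relative entropy rate for neuron $i$ is
\[
\lambda_i(r_i-1+e^{-r_i})\le r_i(\lambda_i-\hat\lambda_i),
\]
because $1+r\le e^r$. The information is thus at most $kp\mathcal E/2\eta+\nu\eta kN/4$. Optimizing over $\eta$ gives Eq.~(\ref{eq:track}) with the stated $\Lambda$.

\item \textit{Halted recall.} Suppose all $p_\alpha=p$, plasticity is halted during recall, and observation lasts a time $T_r$. Use the constant rates $\eta_\alpha=\eta/p$ and omit the first term of Eq.~(\ref{eq:obs}). Equation~(\ref{eq:V}) still holds, and $\int\eta_\alpha dt=\eta T_r/p$. Theorem~\ref{thm:upper} follows with $\Lambda=2k^2T_r/\sigma^2$. With one gate, reading $M$ bits per neuron from frozen synapses therefore takes a time at least of order $M^3\sigma^2/k^2$.

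\item \textit{Weight-dependent rules.} Let $L=1$ and $p_\alpha=p$. Allow $F_\alpha$ to depend also on $a_\alpha\in\mathbb R$, with Lipschitz constant $\varsigma<1$ and $F_\alpha(0,0,0)=0$. The set $\mathcal K$ is still bounded. Also, $\bm a(0)$ is an average of values of $\bm F$ at reachable states. We have
\[
(\Delta F_\alpha)^2\le\varsigma(\Delta a_\alpha)^2+\frac{(|\Delta\phi_{i(\alpha)}|+|\Delta\phi_{j(\alpha)}|)^2}{1-\varsigma}.
\]
Sudakov--Fernique on $\mathcal K\times[-1,1]^N$ then gives
\[
w\le\sqrt\varsigma\,w+2N\sqrt{\frac{2}{\pi(1-\varsigma)}} .
\]
Let the observer evaluate $F_\alpha$ at $\hat a_\alpha$, and take $\eta_\alpha=(\eta/p)e^{-2(1-\varsigma)t/p}$. Equation~(\ref{eq:V}) becomes an upper bound, and $\Lambda$ is replaced by $\Lambda/(1-\varsigma)$. Hence
\[
\mathcal S\le\frac{2.2\,N\Lambda^{1/3}}{[(1-\varsigma)(1-\sqrt\varsigma)]^{2/3}}\ \text{bits}.
\]

\item \textit{Presynaptic plasticity.} Suppose all synapses leaving neuron $j$ share one variable $a_j\in[-1,1]$, driven by a function of $\phi_j$ alone. Give the observer each $a_j(0)$ to accuracy $\Lambda^{-1/2}$. This costs at most $N\ln(2+\sqrt\Lambda)$ nats. With zero learning rate, $|r_i|\le k\Lambda^{-1/2}e^{-t/p}$, so Eq.~(\ref{eq:girsanov}) adds at most $N/4$ nats. Thus $\mathcal S\le N[\log_2(2+\sqrt\Lambda)+1]$ bits.
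\end{enumerate}

\section{Information in the neuronal state}
\label{app:state}

Consider the Hebbian network with $\bm I=0$, absolute row sums of $\bm J$ at most $g$, a reachable $\bm A(0)$, and $|x_i(0)|\le g+k$. Put $\Upsilon=1+(g+k)/\sigma$ and let $t\ge1$. Since $|x_i-z_i|\le g+k$, we have $\E x_i^2\le\sigma^2\Upsilon^2$. The differential entropy of $\bm x(t)$ is therefore at most $\frac N2\ln(2\pi e\sigma^2\Upsilon^2)$.

Now condition on the message and the full state at time $t-\Upsilon^{-2}$. By the Girsanov bound, the law of $\bm x(t)$ has relative entropy at most $N/2$ with respect to the corresponding Ornstein--Uhlenbeck transition. That transition is Gaussian, with variance at least $\sigma^2/e\Upsilon^2$ per coordinate. The conditional entropy is thus at least $\frac N2\ln(2\pi\sigma^2/e\Upsilon^2)-\frac N2$.

Subtracting gives $\MI(m;\bm x(t))\le N(2\ln\Upsilon+3/2)$ nats. Applying Theorem~\ref{thm:upper} at time $t$, we obtain
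\[
\MI(m;\bm x_{[t,\infty)})\le N\left(2.2\,\Lambda^{1/3}+2\log_2\Upsilon+3\right)\text{ bits}.
\]

\section{The code}
\label{app:code}

We recall the argument of Ref.~\cite{ss} in the form needed. It uses a standard property of random biregular graphs \cite{ss,hlw}. There are constants $d,d',\rho>0$ such that, for every large $n$, some bipartite graph has $n$ bits of degree $d$ and at most $n/2$ checks of degree at most $d'$, and every set $E$ of at most $2\rho n$ bits has at least $\frac{31}{32}d|E|$ neighbors.

The code consists of the words that satisfy all parity checks, so it has at least $2^{n/2}$ elements. The map $\bm f$ flips each bit for which more than half of the checks are violated. We may take $D=dd'$.

Let $E$ be a nonempty error set with $|E|\le\rho n$, and let $E_1\subset E$ be the errors that are not flipped. Each bit of $E_1$ shares at least $d/2$ checks with other errors. So $E$ has at most $d|E|-d|E_1|/4$ neighbors, and $|E_1|\le|E|/8$.

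Let $E_2$ be any set of newly created errors with $|E_2|\le|E|$. Each of its bits has more than $d/2$ checks adjacent to $E$. Expansion of $E\cup E_2$ gives
\[
\tfrac{31}{32}(|E|+|E_2|)\le|E|+\tfrac12|E_2|,
\]
so $|E_2|\le|E|/15$. This rules out $|E_2|=|E|$, and therefore bounds the whole set of new errors. Fewer than $|E|/4$ errors remain.

\end{document}
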